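# Round-Robin Scheduling for Crosspoint Buffered Switches: Near-Full Throughput under Bernoulli Traffic with Buffers Independent of the Switch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The appeal of the crosspoint buffered switch is that every port can be scheduled by its own simple arbiter. The standard choice is round robin at all inputs and outputs (RR-RR). However, known guarantees of high throughput under general traffic need a speedup of 2, buffers that grow with the switch, or a specially designed scheduler. In this paper, we prove that RR-RR with no speedup and $K\ge2$ cells per crosspoint is stable under every Bernoulli i.i.d. traffic matrix of load at most $1-C\ln K/\sqrt K$. The constant $C$ is absolute, so the number of ports plays no role. At a load $1-\epsilon$ in this range, all but a fraction $e^{-\Omega(\epsilon K)}$ of the cells of each output depart in exactly the same slot as in an output-queued switch with round-robin outputs. Both results survive a credit delay of $\tau$ slots if $\tau$ cells are added to each buffer. Conversely, with round-robin outputs and any work-conserving inputs, a switch with five or more ports is unstable under some Bernoulli traffic of load $1-\Omega(1/K)$.

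## I. Introduction

A packet switch with many fast ports has very little time for each scheduling decision. Maximum weight matching gives a bufferless crossbar 100% throughput [1], [2], but a central scheduler must solve a matching problem in every slot. The *crosspoint buffered switch* avoids this by placing a buffer of $K$ cells at each crosspoint, so that inputs and outputs can decide separately. Its simplest scheduler is RR-RR [3], in which every port serves its eligible queues in cyclic order. RR-RR uses no queue lengths, arrival rates or random numbers, and no signals other than flow-control credits.

Little has been proved about such arbiters. Full throughput has been reported under uniform traffic for RR-RR [3], and for longest queue first at the inputs with round robin at the outputs (LQF-RR) [4]. Under unbalanced traffic, RR-RR with one-cell buffers reaches about 85% in simulations [3]. Chuang, Iyer and McKeown [5] showed that any work-conserving arbiters give full throughput with a speedup of 2, which corresponds to half the capacity without speedup. Giaccone, Leonardi and Shah [6] obtained a tradeoff between throughput and buffer size for a queue-length-based scheduler, with a buffer requirement that grows with the number of ports $N$. Full throughput with small buffers is possible with a central scheduler [7] or with known rates [8].

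Ye, Shen and Panwar [9] designed DISQUO, a distributed scheduler for all admissible Bernoulli traffic with $K=1$. It runs Glauber dynamics and signals through the crosspoint buffers. It needs a common sequence of permutations and an immediate view of the buffers, and its analysis uses the largest queue length in the switch. Their simulations show delays close to those of an output-queued switch at all the sizes tested. They also observe that the architecture becomes an output-queued switch when $K=\infty$. This raises the question studied here. Does a buffer size that is *independent of $N$* already bring plain round robin close to that limit?

The closest result is due to Hahne [10]. She proved that round robin with window flow control approaches max-min fair rates in a fixed network as the windows grow. Her bounds are exponential in the number of sessions, which here can be $N^2$. Chrysos and Katevenis [11] observed similar behavior in simulations of buffered crossbars with small buffers. To our knowledge, no guarantee above one half that is uniform in $N$ and in the traffic matrix was known for RR-RR with any fixed $K$.

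We answer the question for Bernoulli i.i.d. traffic. Buffers of $O(\epsilon^{-2}\ln^2(2/\epsilon))$ cells, plus the credit delay, make RR-RR stable at load $1-\epsilon$ for every $N$ and every traffic matrix (Theorem 1). The switch then reproduces the departures of a round-robin output-queued switch, except for an exponentially small fraction of the cells (Theorem 2). Buffers of $\Omega(1/\epsilon)$ cells are necessary, so neither RR-RR nor LQF-RR has 100% throughput with any finite buffer (Theorem 3). The constant in Theorem 1 is large, and the theorem says nothing about buffers of only a few cells.

The proof borrows the ordering of flows by rate from [10], the treatment of windows from network calculus [12], and the use of saturated chains from [13]. The new part is an induction over scales of rates whose errors can be summed uniformly in $N$.

Section II collects the probabilistic tools. Section III describes the switch and proves stability. Section IV treats delay and the necessary buffer size, and Section V concludes. The longer proofs are in the Appendix.

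## II. Preliminaries

Time is slotted. For a cumulative process $X$ we write $X(s,t]=X(t)-X(s)$. We also write $x^+=\max(x,0)$.

### A. Maximal Inequalities

**Lemma 1.** (a) (Maximal ergodic inequality [14].) If $X$ is nondecreasing with stationary increments and $\kappa>0$, then
$$P\{X(s,t]>\kappa(t-s)\text{ for some }s<t\}\le E\,X(0,1]/\kappa .$$

(b) (Kingman [15].) If $X$ has i.i.d. increments, $\alpha>0$ and $Ee^{\alpha X(0,1]}\le1$, then $P\{\sup_{s\le t}X(s,t]>y\}\le e^{-\alpha y}$.

### B. Constant-Rate Queues

**Definition 1.** The *backlog at rate $\nu$* of an arrival process $A$ is
$$U(t)=\sup_{s\le t}\big[A(s,t]-\nu(t-s)\big].$$

Its output $F=A-U$ satisfies $F(t)=\min\{A(t),F(t-1)+\nu\}$. In particular, $F$ is nondecreasing and its increments are at most $\nu$.

**Lemma 2.** (a) If $A$ is Bernoulli with rate $\lambda<\nu$, then $P\{U(t)>y\}\le e^{-(1-\lambda/\nu)y}$.

(b) Let $A_g$, $g\in L$, be Bernoulli processes whose rates $\lambda_g$ sum to at most 1. Suppose that they are independent, or are obtained by randomly splitting one Bernoulli process. Let $U_g$ be the backlog of $A_g$ at rate $\nu_g$, where $\nu_g-\lambda_g\ge\delta>0$ and $1-\lambda_g/\nu_g\ge\gamma>0$. Then, for $z\ge0$,
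$$E\exp\Big(\frac\gamma2\sum_{g\in L}(U_g(t)-z)^+\Big)\le\exp\Big(\frac{3\gamma}{\delta}e^{-\gamma z}\Big).$$

*Proof:* See Appendix A. ∎

## III. RR-RR: Round-Robin Scheduling for a Crosspoint Buffered Switch

### A. Crosspoint Buffered Switch

The switch has $N$ inputs and $N$ outputs, which we call *ports*. In each slot, input $i$ receives at most one cell, and it receives a cell for output $j$ with probability $\lambda_{ij}$. Arrivals are independent across inputs and slots. This is what we mean by Bernoulli i.i.d. traffic.

A *flow* is a pair $g=(i,j)$ with $\lambda_g>0$. It has an unbounded virtual output queue (VOQ) at input $i$ and a crosspoint buffer of $K$ cells. Both are first-in first-out. Ports without flows are ignored.

A slot has three phases. Cells arrive, each input sends at most one cell to a crosspoint, and each output removes at most one cell from a crosspoint. Space freed in slot $t$ can be used by the input from slot $t+1+\tau$, where $0\le\tau<K$ is the *credit delay*. The model of [9] has $\tau=0$. We put
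$$k=K-\tau .$$

For $g=(i,j)$, let $A_g(t)$, $I_g(t)$ and $D_g(t)$ count the cells that have arrived, entered the crosspoint and departed by the end of slot $t$. The numbers of cells *released to* and *served by* the two ports are
$$J_g^i(t)=\min\{A_g(t),\,D_g(t-1-\tau)+K\},\qquad S_g^i=I_g,\qquad J_g^j=I_g,\qquad S_g^j=D_g .$$
Flow $g$ is *eligible* at port $v$ in slot $t$ if $J_g^v(t)>S_g^v(t-1)$. An arbiter is *work-conserving* if it serves a flow whenever one is eligible. At most one cell of $g$ departs per slot, so
$$J_g^i(t)\ge\min\{A_g(t),\,D_g(t-1)+k\}.\tag{1}$$

**Definition 2.** The *load* $\rho$ is the largest row or column sum of $(\lambda_{ij})$. The switch is *stable* if the matrix $\mathbf Q(t)$ of VOQ lengths satisfies $\sup_tE\|\mathbf Q(t)\|<\infty$ from every initial state.

### B. RR-RR Scheduling Algorithm

Each port arranges its $N$ crosspoints in an arbitrary fixed cyclic order and keeps a pointer to one of them.

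> **Round-Robin Algorithm (at every input and output)**
>
> (a) If some flow is eligible, advance the pointer, by at least one position, to the next eligible flow. Serve one cell of that flow.
>
> (b) Otherwise, advance the pointer by one full turn and stay idle.

Let $R_v(t)$ be the distance travelled by the pointer of port $v$, measured in turns.

**Property 1.** If $g$ is eligible at $v$ throughout $(s,t]$, then $S_g^v(s,t]\ge R_v(s,t]-1$.

This holds because an eligible flow is served whenever the pointer reaches it. In particular, if $s\le t$ is the last slot with $S_g^v(s)=J_g^v(s)$, then
$$S_g^v(t)\ge J_g^v(s)+\big(R_v(s,t]-1\big)^+ .\tag{2}$$

**Property 2.** Let $h\ge1$, and let $L$ contain all but at most $h$ of the flows at $v$. Then
$$t-s\le h\big(R_v(s,t]+1\big)+\sum_{g\in L}S_g^v(s,t].$$

Indeed, if $z$ of these slots are idle, each flow outside $L$ is served at most $R_v(s,t]-z+1$ times.

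### C. Example

When $K=\infty$, all work-conserving arbiters are stable at every load below 1. The following variant of the six-cycle example of [16] shows that this does not carry over to large finite $K$.

Take $\tau=0$ and six flows $g_1,\dots,g_6$ of rate $2/5$ that form a cycle in a $3\times3$ switch. The load is $4/5$. Divide time into frames of $M=20(K+1)$ slots. Let the arbiters be work-conserving and give top priority to $g_a$ and $g_{a+3}$, where $a$ runs through $1,2,3$ in successive frames.

While all VOQs are nonempty, the two favored flows hold their outputs throughout a frame, and their inputs from its second slot. Every other flow shares a port with one of them, so it delivers at most $K+1$ cells in the frame. Each flow therefore gets rate at most $(M+2K+2)/(3M)=11/30<2/5$. If the initial queues are long, they grow linearly with positive probability, whatever the value of $K$.

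### D. Discussions

A proof must therefore use the fairness of round robin. A flow takes at most one slot per turn, however large its backlog. A pointer can thus be very slow only when many flows are active together, and most of these must have small rates.

We bound the speed of the pointers by working upward from the smallest rates, in steps of a factor $1+\Theta(\epsilon)$. The step at rate $1/m$ multiplies the probability of failure by a polynomial in $k$ and $m$. A new failure at that step has probability exponentially small in $m$. The resulting series has a bound that does not involve $N$.

For the rest of this section we assume
$$k\ge2,\qquad \frac{C\ln k}{\sqrt k}\le\epsilon<1,\qquad\rho\le1-\epsilon,\tag{3}$$
where $C$ is a sufficiently large absolute constant. We put $\eta=\epsilon/10$. By (3), we may assume that $\eta^2k$ and $\eta^2k/\ln^2k$ exceed any given absolute constant.

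### E. Stationary Distributions

The VOQ lengths, crosspoint contents, credits in transit and pointers form a Markov chain. We extend it by allowing a VOQ to have length $\infty$. Such a flow is *saturated*, remains so forever, and has $A_g\equiv\infty$.

The extended state space is countable. It is compact when each VOQ length is given the usual topology of $\{0,1,\dots,\infty\}$. The arbiters only test whether a VOQ is empty, so each pattern of arrivals acts continuously on this space.

**Definition 3.** A *regime* is a stationary version, indexed by all integer times, of the extended chain and its arrivals on one positive recurrent class.

A regime is ergodic, and every stationary distribution is a mixture of those of regimes. We number the cells of each flow by consecutive integers.

An eligible flow is served within $N$ slots, so a long period without arrivals empties every unsaturated flow. In a regime, an unsaturated flow $g$ therefore has $A_g(t)=D_g(t)$ at arbitrarily early and arbitrarily late times. Its throughput is $\lambda_g$.

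### F. Speed of the Pointers

We fix a regime. For each *level* $\ell\ge0$, put $m_\ell=(1+\eta)^\ell$ and $\kappa_\ell=\eta/m_\ell$. For a port $v$, let
$$h_v^\ell=\max\big\{\#\{g\text{ at }v:\lambda_g>1/m_\ell\},\ \lceil\eta m_\ell\rceil\big\}.$$
Let $L_v^\ell$ be the set of flows left at $v$ after removing the $h_v^\ell$ flows of largest rate. This set may be empty, and its members have rates at most $1/m_\ell$. Writing $\lambda(L)$ for the total rate of a set $L$, define the target speed
$$\mu_v^\ell=\frac{1-\lambda(L_v^\ell)-3\eta}{h_v^\ell}.$$
We omit the indices when they are clear.

**Lemma 3.** We have $1\le h\le m$, $h\mu\ge7\eta$ and $\mu\lceil\eta m\rceil\ge\eta$. Every flow $g$ at $v$ with $\lambda_g\le(1+\eta)/m$ satisfies $\mu\ge\lambda_g+5\eta/h$.

*Proof:* The first two claims follow from $m\ge1$ and $\rho\le1-10\eta$.

Suppose $h=\lceil\eta m\rceil$. The third claim then follows from the second. The largest flow is not in $L$, so $\lambda(L)+\lambda_g\le\rho$. Also $(h-1)\lambda_g\le2\eta$.

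Otherwise, $h/m\le\rho-\lambda(L)$. This gives $\mu\ge1/m$, and hence the third claim. It also gives $h\lambda_g\le(1+\eta)(\rho-\lambda(L))$.

In both cases $\lambda(L)+h\lambda_g\le1-8\eta$, which is the last claim. ∎

**Definition 4.** The *deficit* of port $v$ at level $\ell$ is
$$\Delta_v^\ell(t)=\sup_{s\le t}\big[\mu_v^\ell(t-s)-R_v(s,t]\big].$$
Slot $t$ is *$\ell$-slow* at $v$ if $\Delta_v^\ell(t)>k/8$. We let $p_\ell$ be the largest probability of this event over all ports.

The first step is to show that a finite buffer costs a flow no throughput outside the slow slots.

**Lemma 4.** Let $g=(i,j)$ and $0\le\theta\le\min(\mu_i^\ell,\mu_j^\ell)$. Let $G$ count the slots that are $\ell$-slow at neither $i$ nor $j$. Suppose that $\Phi(t)$, $t\ge t_0$, satisfies
$$\Phi(t_0)\le D_g(t_0),\qquad\Phi\le A_g,\qquad\Phi(s,t]\le\theta G(s,t]\quad(t_0\le s\le t).$$
Then, for $t>t_0$,
$$D_g(t)\ge\Phi(t)-k/4-2,\qquad J_g^i(t)\ge\min\{A_g(t),\Phi(t)+k/2\}.\tag{4}$$

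*Proof:* Let $v\in\{i,j\}$. Apply the deficit bound at the last slot of $(s,t]$ counted by $G$, if there is one. This gives
$$R_v(s,t]\ge\theta G(s,t]-k/8\ge\Phi(s,t]-k/8 .$$

Suppose that $J_g^v\ge\Phi-b$ on $(t_0,t]$ for some $b\ge0$. Let $s$ be the last slot of this interval with $S_g^v(s)=J_g^v(s)$, or $s=t_0$ if there is none. Then $S_g^v(s)\ge\Phi(s)-b$, and Property 1 gives
$$S_g^v(t)\ge\Phi(t)-b-k/8-1.\tag{5}$$

We now use induction on $t$. The first inequality of (4) holds at $t_0$. If it holds before $t$, then (1), $\theta\le1$ and $k\ge12$ give the second inequality on $(t_0,t]$. In particular $J_g^i\ge\Phi$ there. Apply (5) at the input with $b=0$, for every slot of the interval, and then at the output with $b=k/8+1$. This gives the first inequality at $t$. ∎

Next we bound the deficit of a port when most cells of $L$ reach it on time. No assumption is made on the flows outside $L$.

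**Definition 5.** Fix a level and a port $v$ whose flows in $L$ are unsaturated. A *timetable* gives each $g\in L$ a nondecreasing process $\Gamma_g\le A_g$, with increments at most $\mu-\kappa$, such that $A_g-\Gamma_g$ is a stationary function of the arrivals. Cell $n$ of $g$ is *due* in the first slot $t$ with $\Gamma_g(t)>n-1$. It is *late* if it is released to $v$ after that slot.

**Lemma 5.** Let $q$ be the mean number of late cells per slot. With probability at least $1-q/\kappa$, we have $\Delta_v(t)\le1/\eta+Y(t)/h$, where
$$Y(t)=\sup_{s\le t}\Big[\sum_{g\in L}\big(A_g(t)-\Gamma_g(s)\big)-\big(\lambda(L)+2\eta\big)(t-s)\Big].$$

*Proof:* See Appendix B. ∎

A port may carry $N$ flows, so the bound on the late cells of $g$ must be proportional to $\lambda_g$. The next lemma provides this factor.

**Lemma 6.** Let $g$ be unsaturated and $t\ge0$. Let $\mathcal B$ be an event determined by the movements of the pointers up to slot $t$. Let $\mathcal W$ be the event that a cell of $g$ arrives in slot 0 and is still in its VOQ at the end of slot $t$. Then
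$$P(\mathcal W\cap\mathcal B)\le\frac{\lambda_g}{\epsilon}P(\mathcal B).$$

*Proof:* Let $g=(i,j)$. Condition on the history before slot 0, and on all arrivals from slot 0 onward except the one at input $i$ in slot 0. Compare two runs. In the first, that arrival is a cell of $g$, which has probability $\lambda_g$. In the second there is no such arrival, which has probability at least $\epsilon$.

While the runs make the same decisions, their states differ only by one cell in the VOQ of $g$. Suppose the tagged cell is still in that VOQ. The eligible sets can then differ only if it is alone there and has a credit. In that case the first run either sends it, or stops at another flow before reaching $g$. In the latter case the second run stops at the same flow.

So if $\mathcal W$ holds in the first run, all pointers move identically in both runs up to slot $t$. Hence $\mathcal W\cap\mathcal B$ in the first run implies $\mathcal B$ in the second. Averaging over the conditioning proves the lemma. ∎

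These three lemmas combine into one step of the induction. Put
$$\sigma_\ell=\exp\big(-\eta k(1+\eta^2m_\ell)/600\big).$$

**Lemma 7.** There is an absolute constant $C_1$, independent of $C$, with the following property. If all flows of rate at most $1/m_\ell$ are unsaturated, then
$$p_\ell\le(km_\ell)^{C_1}(p_{\ell+1}+\sigma_\ell).$$

*Proof:* See Appendix C. ∎

**Lemma 8.** If all flows of rate at most $1/m_\ell$ are unsaturated, then $p_\ell\le\sigma_\ell^{1/4}\le\kappa_\ell/2$.

*Proof:* When $\eta m_n\ge N$, every set $L_v^n$ is empty. Property 2 then gives $\Delta_v^n\le1$, so $p_n=0$. Iterating Lemma 7 down from such a level, we obtain
$$p_\ell\le\sum_{n\ge\ell}(km_n)^{C_1(n+1)}\sigma_n .\tag{6}$$

We have $n+1\le2\ln(km_n)/\eta$ and $km_n\le k^2(1+\eta^2m_n)$. Since $\ln^2(1+x)\le x$ for $x\ge0$,
$$C_1(n+1)\ln(km_n)\le\frac{2C_1}{\eta}\ln^2(km_n)\le\frac{16C_1\ln^2k}{\eta}\,(1+\eta^2m_n).$$
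By (3), the $n$th term of (6) is therefore at most $\sigma_n^{1/2}$.

Since $m_{n+1}-m_n\ge\eta$, consecutive values of $\sigma_n^{1/2}$ have ratio at most $e^{-\eta^4k/1200}\le e^{-\eta^2}$. Hence $p_\ell\le2\eta^{-2}\sigma_\ell^{1/2}$.

Finally, because $\eta^2k$ is large,
$$\sigma_\ell^{-1/4}\ge e^{2/\eta}e^{\eta m_\ell}\ge2\eta^{-2}\max(1,\eta m_\ell).$$
This gives both inequalities. ∎

### G. System Stability

**Lemma 9.** In any regime with saturated flows, a saturated flow $f$ of smallest rate has throughput at least $(1+\eta)\lambda_f$.

*Proof:* Choose $\ell$ with $1/m_{\ell+1}<\lambda_f\le1/m_\ell$. Lemma 8 applies at level $\ell+1$ and gives $2p_{\ell+1}\le\kappa_\ell$. By Lemma 3, we can use Lemma 4 at that level with $\theta=\lambda_f+2\kappa_\ell\le1$ and $\Phi(t)=D_f(0)+\theta G(0,t]$. The throughput of $f$ is thus at least
$$\theta(1-2p_{\ell+1})\ge\lambda_f+\kappa_\ell\ge(1+\eta)\lambda_f .$$
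∎

**Theorem 1.** There is an absolute constant $C$ such that, for every $N$ and all $K,\tau$ with $k=K-\tau\ge2$, RR-RR is stable under every Bernoulli i.i.d. traffic matrix with
$$\rho\le1-\frac{C\ln k}{\sqrt k}.$$
The switch then has a unique stationary distribution.

*Proof:* Take $\epsilon=1-\rho$, so that (3) holds. List the flows as $f_1,\dots,f_n$ in order of nondecreasing rate. Put $a=\eta\lambda_{f_1}$ and $w_r=(a/4)^r$. Let $V=\sum_rw_rZ_r$, where $Z_r$ is the number of cells of $f_r$ in the switch. The one-slot drift of $V$ from a state $x$ is
$$\psi(x)=\sum_rw_r\big(\lambda_{f_r}-P_x\{\text{a cell of }f_r\text{ departs in the next slot}\}\big).$$
This formula defines a continuous function on the extended state space.

Let $\partial$ be the set of states with a saturated flow. It is compact, and the chain cannot leave it. Consider a regime on $\partial$ whose first saturated flow is $f_r$. The earlier flows contribute zero to the mean of $\psi$. By Lemma 9, this mean is at most
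$$-aw_r+\sum_{r'>r}w_{r'}\le-aw_r/2\le-2b,\qquad\text{where }b=aw_n/4 .$$
The same bound holds for every stationary distribution on $\partial$.

Write $x_t$ for the state at time $t$. We claim that there is a $T$ such that
$$\sum_{t=0}^{T-1}E_x\psi(x_t)<-bT\tag{7}$$
for all $x\in\partial$. Otherwise, choose for each $T$ a starting state in $\partial$ that violates (7), and average the distributions of its first $T$ states. By compactness and continuity, these averages have a limit point that is stationary on $\partial$. It gives $\psi$ a mean of at least $-b$, which is a contradiction.

The states that violate (7) form a compact set disjoint from $\partial$, and hence a finite set. Outside this set, $V$ decreases in mean by at least $bT$ over $T$ slots. Its increments are bounded, so for small $\alpha>0$ and a constant $b'$,
$$E_xe^{\alpha V(x_T)}\le(1-\alpha bT/2)\,e^{\alpha V(x)}+b'$$
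at every finite state $x$. Hence $\sup_tE_xe^{\alpha V(x_t)}<\infty$, and the switch is stable.

Finally, one fixed state can be reached from every finite state. To reach it, let the switch drain, pass one cell of each flow in a fixed order, and wait for the credits. The stationary distribution is therefore unique. ∎

## IV. Delay Performance and Buffer Size

### A. Comparison with an Output-Queued Switch

Our reference is the output-queued switch in which each output keeps one queue per input and serves these queues with the same round-robin arbiter. This is the case $K=\infty$, in which no cell waits at an input. We start both switches empty and feed them the same arrivals.

**Theorem 2.** There is an absolute constant $c>0$ such that, for Bernoulli i.i.d. traffic satisfying (3) and every $N$, the following hold almost surely under RR-RR.

(a) For every flow, the long-run fraction of its cells that do not enter the crosspoint in their arrival slot is at most $e^{-c\epsilon k}$.

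(b) For every output, the long-run fraction of its cells that depart in different slots in the two switches is at most $e^{-c\epsilon k}$.

*Proof:* See Appendix D. ∎

In particular, at each output the delay distributions of the two switches are within $e^{-c\epsilon k}$ in total variation, whatever the switch size.

### B. Impact of Buffer Size

**Theorem 3.** Let $N\ge5$ and $0\le\tau<K$. Suppose that the outputs use round robin and the inputs use any work-conserving arbiters. Then the switch is unstable under a Bernoulli i.i.d. traffic matrix of load $1-\frac1{300(K+10)}$.

*Proof:* Put $\epsilon=1/(300(K+10))$. Take
$$\lambda_{11}=\lambda_{12}=\tfrac12-\epsilon,\qquad\lambda_{21}=\lambda_{31}=\lambda_{42}=\lambda_{52}=\tfrac14,$$
and set all other rates to zero. Start the switch empty.

Each flow of rate $1/4$ is alone at its input. By (1) and work conservation, it is eligible at its output whenever it has a cell in the switch. It is then served at least once in every three slots. Its number of cells is thus at most one more than its backlog at rate $1/3$, and this backlog has mean at most 4 by Lemma 2(a). The four flows together hold at most 20 cells on average at any time.

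Consider any $T$ consecutive slots. Let $\Xi$ be the number of arrivals of these four flows, and $Z$ their number of cells at the end. Outputs 1 and 2 deliver at most $2T-\Xi+Z$ cells from input 1. Input 1 therefore sends at most
$$\min\{T,\;2T-\Xi+Z+2K\}\le T-(\Xi-T)^++Z+2K$$
cells.

The variable $\Xi$ is binomial with mean $T$ and variance $3T/4$. Its fourth central moment is at most three times the square of its variance. Hölder's inequality gives $E|\Xi-T|\ge\sqrt T/2$, so $E(\Xi-T)^+\ge\sqrt T/4$.

Take $\sqrt T=16(K+10)$. Input 1 then sends at a mean rate of at most $1-1/(128(K+10))$. This is less than its arrival rate $1-2\epsilon$, so its mean backlog grows linearly. ∎

## V. Conclusion

Let $\rho^*(K)$ be the largest load below which RR-RR, with $\tau=0$, is stable for all switch sizes and all Bernoulli i.i.d. traffic matrices. We have proved that, for $K\ge2$,
$$1-\frac{C\ln K}{\sqrt K}\le\rho^*(K)\le1-\frac1{300(K+10)} .$$
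Up to the lower bound, the switch also emulates a round-robin output-queued switch on all but an exponentially small fraction of the cells. Independent round-robin arbiters can therefore approach the performance of output queueing with no speedup and with a buffer size that does not depend on $N$.

Three questions remain open. We have not closed the gap between the two bounds. The mean delay of the exceptional cells in Theorem 2 is finite, but we have not bounded it uniformly in $N$. Arrivals that are correlated in time are not covered.

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[2] N. McKeown, A. Mekkittikul, V. Anantharam, and J. Walrand, "Achieving 100% throughput in an input-queued switch," *IEEE Trans. Communications*, vol. 47, 1999.

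[3] R. Rojas-Cessa, E. Oki, and H. J. Chao, "On the combined input-crosspoint buffered switch with round-robin arbitration," *IEEE Trans. Communications*, vol. 53, 2005.

[4] T. Javidi, R. Magill, and T. Hrabik, "A high-throughput scheduling algorithm for a buffered crossbar switch fabric," in *Proc. IEEE ICC*, 2001.

[5] S.-T. Chuang, S. Iyer, and N. McKeown, "Practical algorithms for performance guarantees in buffered crossbars," in *Proc. IEEE INFOCOM*, 2005.

[6] P. Giaccone, E. Leonardi, and D. Shah, "Throughput region of finite-buffered networks," *IEEE Trans. Parallel and Distributed Systems*, vol. 18, 2007.

[7] Y. Shen, S. S. Panwar, and H. J. Chao, "SQUID: A practical 100% throughput scheduler for crosspoint buffered switches," *IEEE/ACM Trans. Networking*, vol. 18, 2010.

[8] S.-M. He, S.-T. Sun, H.-T. Guan, Q. Zheng, Y.-J. Zhao, and W. Gao, "On guaranteed smooth switching for buffered crossbar switches," *IEEE/ACM Trans. Networking*, vol. 16, 2008.

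[9] S. Ye, Y. Shen, and S. Panwar, "Distributed scheduling algorithms for high-speed switching systems," arXiv:1112.4214, 2011. See also arXiv:1406.4235.

[10] E. L. Hahne, "Round-robin scheduling for max-min fairness in data networks," *IEEE J. Selected Areas in Communications*, vol. 9, 1991. See also Ph.D. thesis, MIT, LIDS-TH-1631, 1986.

[11] N. Chrysos and M. Katevenis, "Weighted fairness in buffered crossbar scheduling," in *Proc. IEEE HPSR*, 2003.

[12] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[13] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[14] U. Krengel, *Ergodic Theorems*. de Gruyter, 1985.

[15] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philosophical Society*, vol. 60, 1964.

[16] A. Dimakis and J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits," *Advances in Applied Probability*, vol. 38, 2006.

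[17] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, vol. 11, 1983.

## Appendix

### A. Proof of Lemma 2

Put $\gamma_0=1-\lambda/\nu\le1$. Since $e^{\gamma_0}-1\le\gamma_0+\gamma_0^2$,
$$Ee^{\gamma_0(A(0,1]-\nu)}\le\exp\big(\gamma_0(\lambda\gamma_0+\lambda-\nu)\big)\le1 .$$
Part (a) now follows from Lemma 1(b).

Lemma 1(a) gives $P\{U>0\}\le\lambda/\nu$. When the backward random walk that defines $U$ first becomes positive, its value is at most 1. Restarting it there and using (a), we get
$$P\{U>y\}\le3(\lambda/\nu)e^{-\gamma_0y},\qquad y\ge0 .$$
Integration gives $Ee^{\gamma_0(U-z)^+/2}\le1+3(\lambda/\nu)e^{-\gamma_0z}$. For $\gamma\le\gamma_0$, Jensen's inequality then yields
$$Ee^{\gamma(U-z)^+/2}\le\exp\Big(\frac{3\gamma\lambda}{\nu-\lambda}e^{-\gamma z}\Big).$$

For independent processes, (b) follows by multiplying these bounds. For split processes, we use negative association [17]. A family of independent multinomial vectors is negatively associated. Hence, for nonnegative nondecreasing functions of disjoint sets of its coordinates, the mean of the product is at most the product of the means. Each $U_g$ is a nondecreasing function of the arrivals of $g$ alone. We apply the product bound over a finite horizon and conclude by monotone convergence. ∎

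### B. Proof of Lemma 5

We omit the index $v$. Let $\Lambda_g$ count the late cells of $g$ at their release times, and put $\Lambda=\sum_{g\in L}\Lambda_g$. By stationarity, $E\Lambda(0,1]=q$. By Lemma 1(a), with probability at least $1-q/\kappa$,
$$\Lambda(s,t]\le\kappa(t-s)\quad\text{for all }s\le t.\tag{8}$$
Assume that (8) holds.

By Property 2, the mean speed of the pointer is at least $(1-\lambda(L))/h>\mu$. The supremum defining $\Delta(t)$ is therefore attained, almost surely, at some $s_0\le t$. By maximality,
$$R(s,s_0]\ge\mu(s_0-s)\quad\text{for all }s\le s_0 .$$

Put $s_1=s_0-\lceil1/\mu\rceil$. For $g\in L$, let $s_g\le s_0$ be the last slot with $S_g(s_g)=J_g(s_g)$. It exists because $g$ is unsaturated. By (2),
$$S_g(s_0)\ge J_g(s_g)+\mu(s_1-s_g)^+ .$$

If cell $n$ is released in $(s_g,t]$ and is not late, then it is due after $s_g$. Thus $\Gamma_g(s_g)+1\le n\le A_g(t)$. It follows that
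$$S_g(t)\le J_g(t)\le J_g(s_g)+A_g(t)-\Gamma_g(s_g)+\Lambda_g(s_g,t].$$

The timetable satisfies $\Gamma_g(s_g)\ge\Gamma_g(s_1)-(\mu-\kappa)(s_1-s_g)^+$. Combining the last three inequalities, we get
$$S_g(s_0,t]\le A_g(t)-\Gamma_g(s_1)+\Lambda_g(s_g,t]-\kappa(s_1-s_g)^+ .$$

Let $s_*$ be the smallest of $s_1$ and all the $s_g$. By (8), the last two terms, summed over $L$, are at most
$$\Lambda(s_*,t]-\kappa(s_1-s_*)\le\kappa(t-s_1)\le\eta(t-s_1).$$
Hence
$$\sum_{g\in L}S_g(s_0,t]\le Y(t)+(\lambda(L)+3\eta)(t-s_1).$$

Property 2 and the definition of $\mu$ now give
$$h\Delta(t)\le h+\sum_{g\in L}S_g(s_0,t]-(\lambda(L)+3\eta)(t-s_0)\le h+\lceil1/\mu\rceil+Y(t).$$
By Lemma 3, $h+\lceil1/\mu\rceil\le2h+h/(7\eta)\le h/\eta$. ∎

### C. Proof of Lemma 7

Symbols without a level index refer to level $\ell$. Call a quantity *small* if it is at most $(km)^{C'}(p_{\ell+1}+\sigma_\ell)$ for some absolute constant $C'$. We must show that $p_\ell$ is small.

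Note that $1/\eta\le k$ and $1/\kappa\le km$. We may assume $2p_{\ell+1}\le\kappa$, since otherwise every probability is small. Put
$$d=\big\lfloor k\lceil\eta m\rceil/32\big\rfloor .$$
By Lemma 3 and (3), at every port,
$$d\ge\frac k{33}\max(1,\eta m),\qquad\eta d\ge12m,\qquad\frac{18}{\eta}\le\mu d\le\frac dh\le\frac k{32}.\tag{9}$$

**Step 1: What the previous level gives.** Let $g=(i,j)$ have $\lambda_g\le1/m$. Let $U_g$ be its backlog at rate $\lambda_g+\kappa$, and put $F_g=A_g-U_g$. Note that $1-\lambda_g/(\lambda_g+\kappa)\ge\eta/2$.

Put $\theta=\lambda_g+2\kappa$. By Lemma 3, $\theta$ is at most the target speeds of $i$ and $j$ at both levels $\ell$ and $\ell+1$. Let $G$ count the slots that are $(\ell+1)$-slow at neither port, and define
$$\Phi_g(t)=\inf_{s\le t}\big[A_g(s)+\theta G(s,t]\big].$$
This is finite, because $\theta(1-2p_{\ell+1})>\lambda_g$. It is nondecreasing, and it satisfies $\Phi_g\le A_g$ and $\Phi_g(s,t]\le\theta G(s,t]$. Lemma 4 applies from every slot at which $g$ is empty. So (4) holds for $\Phi_g$ at all times.

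Let $\mathcal B_g(t)$ be the event that $G(s,t]<(1-\kappa)(t-s)$ for some $s<t$. It is determined by the pointer movements up to $t$. Lemma 1(a) and the inequality $\theta(1-\kappa)\ge\lambda_g+\kappa$ give
$$P(\mathcal B_g(t))\le2p_{\ell+1}/\kappa,\qquad\Phi_g(t)\ge F_g(t)\ \text{ outside }\mathcal B_g(t).\tag{10}$$

**Step 2: Late cells.** Consider a timetable at a port $v$ with $\Gamma_g(t)\ge F_g(t-d)$. Suppose that, for each $g\in L$ and each $t$, the inequality $J_g^v(t)<\Gamma_g(t)$ implies an event of probability at most $b$ that is determined by the pointer movements up to $t$.

Take a cell of $g$ that arrives in slot 0. By Lemma 2(a), $U_g(-1)\le km$ except with probability $e^{-\eta km/2}$, independently of this arrival. In that case, the recursion for $F_g$ shows that the cell is due in some slot $t\in[0,T]$, where $T=d+\lceil km/\kappa\rceil$.

If the cell is late, then $J_g^v(t)<\Gamma_g(t)$. The cell is also still in its VOQ at the end of slot $t$, whether $v$ is its input or its output. Apply Lemma 6 for each $t\in[0,T]$ and sum over $g\in L$. Since $\lambda(L)\le1$,
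$$q\le e^{-\eta km/2}+(T+1)b/\epsilon .$$
Thus $q/\kappa$ is small whenever $b$ is small.

**Step 3: Estimates on the arrivals.** Fix a port and put $\beta=h\mu\in[7\eta,1]$. For $g\in L$, let $\bar U_g$ be the backlog at rate $\mu-\kappa$. Define
$$W_1=\sum_{g\in L}U_g,\qquad W_2=\sum_{g\in L}(U_g-k/2)^+,\qquad W_3=\sum_{g\in L}\bar U_g,$$
$$W_r^*(t)=\sup_{s\le t}\Big[W_r(s)-\frac\eta2(t-s)\Big],$$
$$X(t)=\sup_{s\le t}\Big[\sum_{g\in L}A_g(s,t]-(\lambda(L)+\eta)(t-s)\Big].$$

Suppose that $P\{W_r>y'\}\le b'e^{-\alpha y'}$ for all $y'\ge y$, with $\alpha\le1$. A union bound over $s$ then gives
$$P\{W_r^*>y\}\le\frac{4b'}{\alpha\eta}e^{-\alpha y}.\tag{11}$$

Lemma 2(b), with $\delta=\kappa$ and $\gamma=\eta/2$, gives $Ee^{\eta W_1/4}\le e^{3m/2}$. By (9) and (11),
$$P\{W_1^*>d\}\le16\eta^{-2}e^{-\eta d/8}.\tag{12}$$

The same lemma gives $Ee^{\eta W_2/4}\le e^\zeta$, where
$$\zeta=\tfrac32me^{-\eta k/4}\le\tfrac32\eta m\le\eta^2d/8 .$$
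For $y\ge\eta d$ we have $\eta y/4\ge1$. Markov's inequality for $e^{\eta W_2/4}-1$ then gives $P\{W_2>y\}\le2\zeta e^{\zeta-\eta y/4}$. Hence
$$P\{W_2^*>\eta d\}\le48m\eta^{-2}e^{-\eta k/4-\eta^2d/8}.\tag{13}$$

For $W_3$, Lemma 3 allows $\delta=4\eta/h$ and $\gamma=4\eta/\beta$. Thus $Ee^{2\eta W_3/\beta}\le e^{3/\mu}\le e^{\eta d/6}$, and
$$P\{W_3^*>\beta d/6\}\le2\eta^{-2}e^{-\eta d/6}.\tag{14}$$

At an output, the arrivals of $L$ in one slot are a sum of independent Bernoulli variables. Lemma 1(b) applies to $X$ with $\alpha=\eta$, so
$$P\{X>d\}\le e^{-\eta d}.\tag{15}$$

At an input, the arrivals of $L$ in one slot equal $1-\xi$, where $\xi$ is Bernoulli with mean $\beta+3\eta\le2\beta$. Since $e^{-\alpha}\le1-\alpha+\alpha^2/2$, a step of the walk that defines $X$ has moment generating function at most $\exp(\beta\alpha^2-\eta\alpha)$. Taking $\alpha=\eta/\beta$ gives
$$P\{X>\beta d/6\}\le e^{-\eta d/6}.\tag{16}$$

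By the first inequality of (9), all the bounds (12)–(16) are small.

**Step 4: Inputs.** At input $i$, use the timetable
$$\Gamma_g=\min\{A_g-\bar U_g,\ F_g+k/2\}.$$
Since $\lambda_g+\kappa\le\mu-\kappa$, its increments are at most $\mu-\kappa$, and $\Gamma_g\ge F_g$. By (4) and (10), $J_g^i(t)\ge\Gamma_g(t)$ outside $\mathcal B_g(t)$. Step 2 shows that Lemma 5 holds except with small probability.

We have $A_g-\Gamma_g\le\bar U_g+(U_g-k/2)^+$, so $Y\le X+W_2^*+W_3^*$. By (13), (14) and (16), $Y\le\beta d/2$ except with small probability. Lemma 5 and (9) then give
$$\Delta_i(t)+1\le1+1/\eta+\mu_id/2\le\mu_id .$$
Thus the event
$$\mathcal E_i(t)=\{\Delta_i(t)+1>\mu_id\}$$
has small probability. Since $\mu_id\le k/32$, it contains the event that slot $t$ is $\ell$-slow at $i$.

**Step 5: Outputs.** At output $j$, use the timetable $\Gamma_g(t)=F_g(t-d)$. Let $g=(i,j)\in L_j$, and let $s\le t$ be the last slot with $S_g^i(s)=J_g^i(s)$. Outside $\mathcal E_i(t)$, we have $R_i(s,t]-1\ge\mu_i(t-d-s)$. By (2) and (4),
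$$J_g^j(t)=I_g(t)\ge\Phi_g(s)+\mu_i(t-d-s)^+\ge\Phi_g(t-d).$$
The last step holds because $\Phi_g$ is nondecreasing with increments at most $\theta\le\mu_i$.

By (10), $J_g^j(t)\ge\Gamma_g(t)$ outside $\mathcal E_i(t)\cup\mathcal B_g(t-d)$. This event has small probability and is determined by the pointer movements up to $t$. Step 2 again shows that Lemma 5 holds except with small probability.

Here $A_g(t)-\Gamma_g(s)=A_g(s-d,t]+U_g(s-d)$. Therefore
$$Y(t)\le d+X(t)+W_1^*(t-d).$$
By (12) and (15), this is at most $3d$ except with small probability. Lemma 5 and (9) then give $\Delta_j(t)\le1/\eta+3k/32\le k/8$.

Steps 4 and 5 bound the probability of a slow slot at every port, with the same absolute constants. So $p_\ell$ is small. ∎

### D. Proof of Theorem 2

**Part (a).** By Theorem 1 and the ergodic theorem, long-run fractions can be computed in the regime with no saturated flow. We use Step 1 of Appendix C at level $\ell=0$, where it covers every flow and $\kappa=\eta$.

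Suppose that $U_g(t-1)\le k/2$ and that $\mathcal B_g(t-1)$ does not occur. By (4) and (10),
$$A_g(t-1)-D_g(t-1)\le3k/4+2\le k-1 .$$
By (1), a cell of $g$ that arrives in slot $t$ is then released to its input at once. The two conditions are independent of that arrival. They fail with probability at most
$$q_0=e^{-\eta k/4}+2p_1/\eta .$$

Fix an input. Let $u(t)$ be the number of cells released to it in slot $t$ that arrived earlier. This number is determined before slot $t$, and $Eu(t)\le q_0$. Let $H(t)\le NK$ be the number of released but unsent cells at the end of slot $t$. At most one cell arrives per slot, so
$$H(t)\le H(t-1)+u(t)-\mathbf 1\{H(t-1)>0\text{ and no cell arrives in slot }t\}.$$
Taking means gives $\epsilon P\{H>0\}\le q_0$.

A cell is sent in its arrival slot $t$ if it is released at once and $H(t-1)=u(t)=0$. For each flow, the fraction of cells that wait is therefore at most $q_1=3q_0/\epsilon$.

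Lemma 8 gives $p_1\le e^{-\eta k/2400}$. By (3), $\epsilon k$ exceeds a large multiple of $1/\epsilon$, so fixed powers of $1/\epsilon$ can be absorbed in the exponent. This proves (a).

**Part (b).** Fix an output with total arrival rate $r\le1-\epsilon$. Cut time into *blocks*. A block ends as soon as it contains two consecutive slots such that the reference output is idle in the first and receives exactly one cell in the second. The reference output is empty at the end of each block, so the numbers of cells arriving in the blocks are i.i.d. Let $n\ge1$ denote one of them.

We first bound $En^2$. Divide time into cycles, each ending with an idle slot of the reference output. The number of cells in a cycle is one less than the total size of a branching process with offspring mean $r$ and variance at most $r$. Its second moment is therefore at most
$$r/\epsilon^3+r^2/\epsilon^2\le2r/\epsilon^3 .$$

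A cycle is nonempty with probability between $r/2$ and $r$. It begins with exactly one arrival with probability at least $r\epsilon$. So the size of a nonempty cycle has second moment at most $4/\epsilon^3$, and such a cycle begins with a single arrival with probability at least $\epsilon$.

A block ends no later than the first nonempty cycle, after its initial one, that begins with a single arrival. Minkowski's inequality gives
$$(En^2)^{1/2}\le2\epsilon^{-3/2}\Big(1+\sum_{a\ge0}(1-\epsilon)^{a/2}\Big)\le6\epsilon^{-5/2}.$$

Call a cell for this output *delayed* if it waits at its input. Call a block *clean* if no delayed cell arrives or enters a crosspoint during it. In a clean block, the same cells reach the output in the same slots in both switches.

Let $M$ be the positive part of the difference between the number of cells in the crosspoints of the output and the number in the reference output. Both outputs are work-conserving. Hence $M$ can increase only when delayed cells enter the crosspoints, and by at most one for each such cell.

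If a clean block starts with $M>0$, then $M$ decreases during it, because the reference output has an idle slot. If a clean block starts with $M=0$, both outputs are empty after its last idle slot, and both then serve the same single cell. They end the block empty and with equal pointers. If the next block is also clean, all of its cells depart in the same slots in both switches.

Apart from the first block, a block can therefore contain a cell with different departure slots only in three cases:

- it is not clean;
- its predecessor is not clean;
- $M$ decreases during its predecessor.

Each delayed cell accounts for at most $2+2+1=5$ such blocks. Their long-run fraction among all blocks is thus at most $5q_1En$. By the Cauchy–Schwarz inequality, the fraction of cells that lie in them is at most
$$\frac{\sqrt{5q_1\,En\,En^2}}{En}\le\sqrt{180\,q_1\epsilon^{-5}} .$$
This is at most $e^{-c\epsilon k}$ for a suitable absolute constant $c>0$. ∎
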